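# Learning k-Term DNF Formulas with Queries in Time $\mathrm{poly}(n)\cdot 2^{O(k^{3/14+\varepsilon})}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\varepsilon>0$, we give an algorithm that exactly learns $k$-term DNF formulas over $n$ variables from membership and equivalence queries in expected time $\mathrm{poly}(n)\cdot 2^{O(k^{3/14+\varepsilon})}$. The best published bound is $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt k)}$. Formulas with $(\log n)^c$ terms are therefore learnable in polynomial time for every $c<14/3$, where the earlier bound reached about $c=2$. The algorithm is randomized, its output is always correct, and its hypotheses are general circuits.

The same method learns polynomial-size DNF deterministically, from equivalence queries alone, in time $2^{O(n^{3/14+\varepsilon})}$.

## 1 Introduction

Blum and Rudich [3] showed that membership queries make it possible to learn DNF formulas with a growing number of terms in polynomial time. Their first bound for $k$ terms was $n\cdot k^{O(k)}$, which they then improved to $n\cdot 2^{O(k)}$. The exponent remained linear in $k$ until Alman, Nadimpalli, Patel and Servedio [1] obtained time $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt k)}$, by applying Chebyshev polynomials to features found with membership queries. We prove the following.

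**Theorem 1** *For every fixed $\varepsilon>0$ there is a randomized algorithm that, given $n$ and $k$, exactly learns any $k$-term DNF formula from membership and equivalence queries in expected time $\mathrm{poly}(n)\cdot2^{O(k^{3/14+\varepsilon})}$. The expected number of equivalence queries is $2^{O(k^{3/14+\varepsilon})}$, independently of $n$.*

Our membership queries reduce the problem to one on $\tilde O(k)$ variables, so we also need an improvement in terms of the number of variables. Klivans and Servedio [10] learn polynomial-size DNF in time $2^{\tilde O(n^{1/3})}$. Razborov and Sherstov [12] showed that linear thresholds over a fixed set of features cannot beat this exponent. Diakonikolas, Kane and Ren [6] and Chen, Patel and Servedio [5] reached the same exponent for agnostically learning conjunctions, using features that depend on the data. Our features also depend on the data, and they achieve the exponent $3/14+\varepsilon$ on adversarial sequences of examples.

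Several ingredients come from earlier work. Stems, and the procedure that finds them in Section 4.1, are adapted from [1], which builds on [3]; we give a sharper analysis. The high-moment and density-increment argument of Section 3.1 is modeled on Kelley, Lovett and Meka [9]. Our core problem resembles set disjointness under product distributions. Babai, Frankl and Simon [2] studied its classical communication complexity, and the exponent $1/4$ of Section 3.2 appears in the quantum analysis of Bottesch, Gavinsky and Klauck [4].

### 1.1 Definitions

We identify a term with its set of literals and assume that no term contains a contradictory pair. The target $F$ is a disjunction of at most $k$ terms. For a conjunction $\sigma$, the restriction $F|_\sigma$ fixes the variables of $\sigma$ so as to satisfy it. We write $\mathit{flip}(x,j)$ for $x$ with coordinate $j$ complemented.

A membership query returns $F(x)$. An equivalence query submits a circuit and receives either confirmation that it computes $F$ or an arbitrary counterexample. The time to write the circuit counts toward the running time. Logarithms are to base 2.

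### 1.2 High-Level Structure of the Algorithm

Let $S$ be the set of literals in a conjunction and $X$ the set of literals an example falsifies. The example satisfies the conjunction exactly when $S\cap X=\emptyset$. Most of the paper is spent approximating this predicate.

**Theorem 2** *Fix $0<\varepsilon<1/2$, let $w$ be sufficiently large, and put $B=\lceil w^{3/14+\varepsilon}\rceil$. There is an explicit list of at most $2^B$ programs $\varphi_i$ with the following properties. On input $X_1,\dots,X_t\subseteq[w]$, each outputs a number $\varphi_i(t)\in[-1,1]$ in time $\mathrm{poly}(t,2^B)$. For every $S\subseteq[w]$ and every sequence of length $N\le2^w$, there are coefficients with $\sum_i|c_i|\le2^B$ and*
$$\sum_{t=1}^N\Big|\mathbf 1[S\cap X_t=\emptyset]-\sum_ic_i\varphi_i(t)\Big|\le2^{-(\log w)^3/2}N+2^B .$$

To prove this, we cover $S$ and each $X_t$ by *containers*, which are sets with short names. If there are few containers, we name all of them and recurse on a smaller problem. If there are moderately many, we handle them in batches. If there are very many, the expected number that meet $S$ substantially is small enough for a truncated inclusion–exclusion. Balancing the last two cases gives $3/14$.

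Section 4 uses membership queries to confine the unknown part of a term to a *window* of $w=\tilde O(k)$ variables. The learner then takes a weighted majority of the programs $\varphi_i$ over all windows found so far.

## 2 Preliminaries

Sections 2 and 3 concern Theorem 2 only. Put
$$L=\lceil w^{\varepsilon/150}\rceil,\quad K=L^3,\quad\Lambda=L^{37},\quad B_*=\Lambda^4w^{3/14},\quad\delta=2^{-\lceil\log w\rceil^3}.$$
Note that $B_*=o(w^{3/14+\varepsilon})$. Hidden constants may depend on $\varepsilon$, and $\tilde O$ hides powers of $\log w$. The *weight* of a linear combination or polynomial is the sum of the absolute values of its coefficients.

We use three known facts.

**Fact 1** (Chebyshev polynomials) *For $G\ge2$ and $0<\eta<1/2$ there is a polynomial $P$ of degree $d=O(\sqrt G\log(1/\eta))$ and weight $2^{O(d)}$ such that $P(1)=1$, $|P|\le1$ on $[0,1]$, and $|P|\le\eta$ on $[0,1-1/G]$.*

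**Fact 2** (Marcinkiewicz–Zygmund inequality) *If $3/2\le q\le3$ and $\xi_1,\dots,\xi_b$ are independent copies of $\xi$, then $\|\frac1b\sum_i(\xi_i-\mathbf E\xi)\|_{L^q}=O(b^{-1/3})\|\xi\|_{L^q}$.*

**Fact 3** (Limited independence) *For rational $s\in[0,1]$ there is an $\ell$-wise independent random set $R\subseteq\{0,1\}^\Lambda$ containing each element with probability $s$. Its distribution has support size $2^{O(\ell\Lambda)}$ and can be constructed in time polynomial in $2^{\ell\Lambda}$ and the length of $s$* [11]. *For any such $R$ and any set $Z$, we have $|\Pr[R\cap Z=\emptyset]-(1-s)^{|Z|}|\le2^{-\Omega(\ell)}$* [7].

A *stream* is a sequence of $N\le2^w$ entries. A *predictor* is a program that reads the first $t$ entries and outputs a number in $[-1,1]$; we regard it as a function of $t$. Let $\mathcal L(b)$ be the set of linear combinations of weight at most $2^b$ of predictors of length at most $b$ bits. A Boolean function of $t$ is *$b$-simple* if it is within $1/20$ of a member of $\mathcal L(b)$ at every time.

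A *derived stream* is produced online by a program that selects some of the times and computes a new entry for each. An entry may carry anything computed so far, including the past of the original stream.

All programs constructed below run in time $\mathrm{poly}(t,2^{B_*})$, because they use tables of size $2^{O(B_*)}$ and are nested to constant depth. We therefore track only their lengths. Irrational quantities are computed to $\mathrm{poly}(w)$ bits, which affects only the constants in our estimates.

**Lemma 3** *Let $b\ge\log w$ and $r\le w^{O(1)}$.*

(a) *A polynomial of degree $d\ge 1$ and weight $2^a$ in members of $\mathcal L(b)$ lies in $\mathcal L(O(db+a))$.*

(b) *Suppose the times are partitioned among derived streams, each produced by a program of length $O(b)$. A function that lies in $\mathcal L(b)$ on each of them lies in $\mathcal L(O(b))$. The analogous statement holds for simple functions.*

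(c) *A product of $r$ functions that are $b$-simple is everywhere within $2^{-a}$ of a member of $\mathcal L(O((a+r)b))$.*

(d) *Such a product is also $\tilde O(\sqrt r\,b)$-simple.*

**Proof:** For (a), multiply out. For (b), compose the programs, output $0$ at unselected times, and add over the $2^{O(b)}$ streams.

Part (c) uses Sherstov's robust product [13]. For each factor $h$, choose $y\in\mathcal L(O(b))$ within $1/10$ of $2h-1$, and put $z=1-y^2$. Then $|z|<1/4$ and $h=\frac12+\frac y2(1-z)^{-1/2}$. Expanding in powers of $z$ gives $h=\sum_jh_j$ with $|h_j|\le2\cdot4^{-j}$. Multiply the $r$ series and keep the terms of total index at most $a+2r$. This is a polynomial of degree $O(a+r)$ and weight $2^{O(a+r)}$. Its error is at most $\sum_{j>a+2r}2^{j+r}2^r4^{-j}=2^{-a}$.

For (d), use (c) to approximate each factor within a small constant times $1/r$. Average these approximations and apply Fact 1 with $G=\max(r,2)$ and $\eta=1/40$. The derivative of $P$ is $O(r)$ within distance $1/r$ of $[0,1]$, so the total error is at most $1/20$. ■

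Call a quantity *small* if it is at most $\delta w^{O(1)}N+2^{O(B_*)}$. Suppose $2^{O(B_*)}$ derived streams have total length $w^{O(1)}N$. Then a sum of quantities, one small for each of these streams, is small. We use this without further comment.

Some of our approximations will be accurate only on average and will take large values. The next definition lets us multiply them. Let $d$ be a power of $L$ with $L\le d\le B_*/L$. A function $g$ with values in $[-1,1]$ is a *piece of order $d$* if, for every integer $a\in[d,Ld]$, some $g_a\in\mathcal L(O(B_*))$ satisfies
$$\max_t|g_a(t)|\le2^{a\log^2w},\qquad\sum_t|g(t)-g_a(t)|\le2^{-a}N+2^{O(B_*)}.$$
A Boolean function $h$ is *tame* if $\sum_t|h(t)-g(t)|$ is small for some product $g$ of $O(1)$ pieces. By Lemma 3(c), every $(B_*/L^2)$-simple function is a piece of order $L$.

**Lemma 4**

(a) *A product of $O(1)$ tame functions is tame. So is a function that is tame, with common constants, on each part of a partition into derived streams with programs of length $O(B_*)$.*

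(b) *If $h$ is tame, then $\sum_t|h(t)-g(t)|$ is small for some $g\in\mathcal L(O(B_*))$.*

**Proof:** The claim about products is immediate. For partitions, note that there are only $O(1)$ possible orders. Pad with the constant $1$ so that every part has the same number of pieces of each order. Then join corresponding pieces using Lemma 3(b).

For (b), list the pieces $g^1,g^2,\dots$ with orders $d_1\le d_2\le\cdots$. Let $\tilde g^i$ be the approximation of $g^i$ with parameter $a_i=d_i\lceil\log w\rceil^{3i}\le Ld_i$. Then
$$\Big|\prod_ig^i-\prod_i\tilde g^i\Big|\le\sum_i|g^i-\tilde g^i|\prod_{j<i}|\tilde g^j|\le\sum_i2^{a_i/2}|g^i-\tilde g^i|.$$
The sum of the right side over $t$ is small, since $L\le a_i\le B_*$. ■

## 3 A Single Conjunction

An *instance* consists of a universe $U\subseteq[w]$, a set $S\subseteq U$, and a stream of sets $X_t\subseteq U$. Programs see $U$ and the stream, but not $S$. The *value* of the instance is $h(t)=\mathbf 1[S\cap X_t=\emptyset]$. In this section only, we write
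$$n=|U|,\qquad D=|S|,\qquad\kappa=n^{3/14}.$$
Our goal is to show that every value is tame. Each recursive step will reduce $nD$ by a factor of at least $L$, so all recursions have constant depth.

### 3.1 Finding containers

**Lemma 5** *Let $3/2\le p\le3$, $1/p+1/q=1$ and $D\ge1$. There is an online procedure, independent of $S$, that defines subsets of $U$ called containers. Each has a $\Lambda$-bit name and never changes once defined. The following hold.*

(i) *The procedure partitions each $X_t$ into atoms, each lying in a separately named container. For every $m$, the number of these containers of size at least $m$ is $\tilde O((n/m)^{1/q})$.*

(ii) *The times can be cut into at most $n+1$ intervals, each recognized by a program of length $O(\Lambda)$. Each interval has a partition $S=S^0\cup S^1\cup\cdots$. For $i\ge1$, the part $S^i$ lies in a container $C^i$ defined before the interval begins, and $(n/|C^i|)^{1/q}=\tilde O(n/D)$. For every $m$, the number of $C^i$ of size at least $m$ is $\tilde O((n/m)^{1/p}/K)$. In particular, $\sum_i|C^i|\le n/L$.*

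(iii) *At all but a small number of the times with $h(t)=1$, every container $C$ used in* (i) *satisfies $|S^0\cap C|\le D/K$.*

**Proof:** All norms use counting measure. We begin with two observations.

Let $G$ be a nonnegative tensor on $U^M$ and let $r\in\{p,q\}$. Write $G[j_1,\dots,j_i]$ for the $\ell_r$ norm of the subtensor with those first $i$ indices. The *$r$-slices* of $G$ are the vectors $j\mapsto G[j_1,\dots,j_i,j]/G[j_1,\dots,j_i]$, for $0\le i<M$ and nonzero denominator. They are unit vectors in $\ell_r$. Summing over the indices from last to first gives, for $f\ge0$,
$$\langle G,f^{\otimes M}\rangle\le\|G\|_r\max_{a\text{ an }r\text{-slice}}\langle a,f\rangle^M.\tag{1}$$

The *level sets* of a nonnegative unit vector $a\in\ell_r(U)$ are the sets $\{j:2^{i-1}<a_jn^{1/r}\le2^i\}$ for $0\le i\le\lceil\log w\rceil$. Suppose $Z\ne\emptyset$ and $\langle a,\mathbf 1_Z\rangle\ge\lambda|Z|n^{-1/r}$ with $\lambda\ge1$. The level sets contribute at least half of this inner product, and the $i$th has size at most $n2^{-(i-1)r}$. So some nonempty level set $C$ satisfies
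$$|Z\cap C|\ge\frac{\lambda|Z|(|C|/n)^{1/r}}{O(\log w)}.\tag{2}$$

Put $\ell=2\log(1/\delta)$, $b=cK^6$ for a large constant $c$, $M=b\ell$, and $W=n^M$. The procedure grows a tree. Each node $v$ holds a positive unit vector $a_v\in\ell_q(U)$, which is constant at the root. It also holds a tensor $A_v$ on $U^M$, initially zero. Let $\hat A_v$ be obtained by adding $W$ to each entry of $A_v$ and rounding up to a power of two.

**Procedure Find-atoms($X$):** *Repeat the following while $X\neq\emptyset$.*

1. *Start at the root.*
2. *At node $v$, let $f=\mathbf 1_X/\langle a_v,\mathbf 1_X\rangle$. If some $q$-slice $a$ of the entrywise power $\hat A_v^{p-1}$ has $\langle a,f\rangle>1+1/b$, move to the child of $v$ holding $a$, creating it if necessary, and repeat this step.*
3. *Otherwise $X$ stops at $v$. Add $f^{\otimes M}$ to $A_v$. Choose a level set $C$ of $a_v$ satisfying* (2) *with $Z=X$ and $\lambda=1$. Output the atom $X\cap C$ with container $C$, and remove it from $X$.*

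The inner product $\langle a_v,\mathbf 1_X\rangle$ starts at $|X|n^{-1/q}$, grows by a factor $1+1/b$ with each move, and never exceeds $|X|$. Hence Step 3 is possible, the entries of $f$ are at most $n$, and the tree has depth $O(b\log w)$.

The tensor $\hat A_v$ changes at most $Ww^{O(1)}$ times. A child is specified by a version of this tensor and a slice, using $O(M\log w)$ bits. Names thus have length $\tilde O(K^{12})\le\Lambda$. An atom whose container has size at least $m$ removes a fraction $(m/n)^{1/q}/O(\log w)$ of what remains of $X$. This proves (i).

*Bounding the tensors.* Consider any moment, and let $N_v$ be the number of sets that have stopped at $v$. By convexity and (1), each stop increases $\|A_v\|_p^p$ by at most
$$p\langle\hat A_v^{p-1},f^{\otimes M}\rangle\le pe^\ell\|\hat A_v\|_p^{p-1}.$$
The norm $\|\hat A_v\|_p$ never decreases and is at most $2(\|A_v\|_p+W^2)$. It follows that $\|A_v\|_p\le48e^\ell(N_v+W^2)$.

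Write $a=a_v$ and $a^*=a^{q-1}$. Define the centered tensor $A_v^\circ=\sum(f-a^*)^{\otimes\ell}$, summing over the same stops. To bound it, consider the map $\Phi:\ell_q(U)\to\ell_q(U^b)$ given by
$$(\Phi\psi)(j_1,\dots,j_b)=a_{j_1}\cdots a_{j_b}\cdot\frac1b\sum_{i=1}^b\Big(\frac{\psi_{j_i}}{a_{j_i}}-\langle\psi,a^*\rangle\Big).$$
Fact 2, applied under the probability distribution $a^q$, gives $\|\Phi\|=O(b^{-1/3})$. Since $\langle a,f\rangle=1$, the adjoint of $\Phi$ sends $f^{\otimes b}$ to $f-a^*$. Apply the adjoint in turn to each of the $\ell$ blocks of $b$ indices of $A_v$. This gives
$$\|A_v^\circ\|_p\le\big(O(b^{-1/3})\big)^\ell(N_v+W^2).\tag{3}$$

*Partitioning $S$.* A *checkpoint* of $v$ occurs whenever $N_v$ first reaches or passes a power of $1+\delta$. At a checkpoint, the procedure publishes the $p$-slices of $|A_v^\circ|$ and defines their level sets as containers. These too have names of at most $\Lambda$ bits.

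The following happens only in the analysis. Start with $S^0=S$. After each time step, as long as $|S^0|>D/K$ and some published slice $a'$ has $\langle a',\mathbf 1_{S^0}\rangle>K|S^0|n^{-1/p}$, apply (2) with $\lambda=K$ and split off $S^0\cap C$ as a new part.

The intervals are the periods during which $S^0$ is constant. Their endpoints are specified by checkpoints. Each split removes a fraction $K(|C|/n)^{1/p}/O(\log w)$ of $S^0$, which gives the bound on the number of parts. Each split also has $|C|\ge D(|C|/n)^{1/p}/O(\log w)$, which gives the bound on $n/|C|$. Summing over dyadic sizes yields $\sum_i|C^i|=\tilde O(n/K)$. This proves (ii).

*Counting exceptions.* Fix an interval and a node $v$. Call a stop at $v$ in this interval *bad* if $h(t)=1$ and its container $C$ has $|S^0\cap C|>D/K$. Bad stops can exist only if $|S^0|>D/K$. On $C$ we have $a_j^*\ge n^{-1/p}/4$, so a bad stop satisfies
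$$|\langle f-a^*,\mathbf 1_{S^0}\rangle|=\langle a^*,\mathbf 1_{S^0}\rangle\ge|S^0|n^{-1/p}/(4K).$$
Take the last checkpoint of $v$ before the final time step of the interval. None of its slices permitted a further split. By (1), at that checkpoint,
$$\langle A_v^\circ,\mathbf 1_{S^0}^{\otimes\ell}\rangle\le\|A_v^\circ\|_p\,(K|S^0|n^{-1/p})^\ell.$$
Since $\ell$ is even, every stop contributes a nonnegative amount to the left side. By (3), the number of bad stops up to the checkpoint is at most $(4K^2)^\ell\|A_v^\circ\|_p\le\delta(N_v+W^2)$. At most $\delta N_v+n+1$ stops at $v$ follow it within the interval. If there is no such checkpoint, there are at most $n$ stops in all. Summing over nodes and intervals, and using $\sum_vN_v\le nN$, proves (iii). ■

### 3.2 A first bound, and batches of containers

The case $p=2$ already gives the exponent $1/4$. We need this bound as a subroutine.

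**Lemma 6** *The value of any instance agrees, at all but a small number of times, with an $\tilde O(\Lambda n^{1/4})$-simple function.*

**Proof:** We use induction on the least $i\ge 0$ with $nD<L^i$. The case $D=0$ is trivial. Otherwise apply Lemma 5 with $p=q=2$. We have
$$h(t)=\prod_{i\ge1}\mathbf 1[S^i\cap X_t=\emptyset]\cdot\prod_{\text{atoms }A\text{ of }X_t}\mathbf 1[S^0\cap A=\emptyset].\tag{4}$$
Replace the factor of an atom by $0$ if its container has $|S^0\cap C|>D/K$. By (iii), this changes the product at a small number of times.

Every other factor is the value of an instance whose universe is its container. Its stream is derived by naming the interval and the container. Either its universe has size at most $n/L$ or its set has size at most $D/K$, so the induction hypothesis applies.

At each time, $\tilde O(\sqrt{n/m})$ factors have containers of size in $(m/2,m]$. List them in order, padding with $1$s. By Lemma 3(b), the factor in each position is $\tilde O(\Lambda m^{1/4})$-simple, after a small total number of changes. By Lemma 3(d), their product is $\tilde O(\Lambda n^{1/4})$-simple. Finally, multiply over the $O(\log w)$ dyadic sizes. ■

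For the rest of the section, we divide containers into $O(1)$ *classes*. Class $i\ge0$ consists of those with size in $(m/L,m]$, where $m=n/L^i\ge1$.

**Corollary 7** *Apply Lemma 5 with any admissible $p$, and fix a class with size bound $m$. Consider either the product of $\mathbf 1[S^i\cap X_t=\emptyset]$ over its parts, or the product of $\mathbf 1[S\cap A=\emptyset]$ over its atoms. Suppose there are never more than $LJ$ factors, where $J\ge\kappa$ and $J^3m=\tilde O(\kappa^6)$. Then the product is tame.*

**Proof:** Group the factors into batches of size $g=\lceil\kappa^2/J\rceil$. Since $J=\tilde O(\kappa^2)$, we have $g=\tilde O(\kappa^2/J)$. There are at most $2L(J/\kappa)^2$ batches.

Each batch is a single instance on the union of its containers. Its stream is derived by a program of length $O(g\Lambda)$. By Lemmas 6 and 3, after a small number of changes the product is simple with parameter
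$$\tilde O\Big(\sqrt L\,\frac J\kappa\,\Lambda\big(g+(gm)^{1/4}\big)\Big)=\tilde O\Big(\sqrt L\,\Lambda\big(\kappa+(J^3m/\kappa^2)^{1/4}\big)\Big)\le B_*/L^2.\qquad■$$

### 3.3 Using the fact that few containers matter

Now consider a stream of sets of names $Y_t\subseteq\mathcal B=\{0,1\}^\Lambda$ with $|Y_t|\le J$, where $\kappa\le J\le w^2$. We divide it into *regions*. Within a region, the presence of a few names will make only a few others unusually likely.

Put $\ell_0=\lceil\Lambda^2\kappa\rceil$, and put $\nu_I=J(|I|+1)/\kappa$ for $I\subseteq\mathcal B$. Let $j_*$ be the least $j\ge1$ with $8^{j(j-1)/2}\ge J$, and let $\gamma=2\cdot8^{j_*}=2^{O(\sqrt{\log w})}$.

The regions form a tree. Each has a fixed vector of masses $\pi$ on $\mathcal B$, equal to $2^{-\Lambda}$ everywhere at the root. For $|I|\le\ell_0$, a region keeps the number $c(I)$ of earlier sets that stopped there and contained $I$. Let $\hat c(I)$ be $c(I)$ rounded down to a power of two, or $0$ if $c(I)=0$. For $|I|<\ell_0$, define
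$$\Gamma_j(I)=\{b\notin I:\hat c(I\cup\{b\})>8^j\pi_b(\hat c(I)+2^\Lambda)\},\qquad\Gamma(I)=\Gamma_{j_*}(I).$$

**Procedure Find-region($Y$):** *Start at the root.*

1. *Look for $I\subseteq Y$ with $|I|<\ell_0$ and $0\le j\le j_*$ such that $|Y\cap\Gamma_j(I)|\ge\nu_I+\pi(\Gamma_j(I))$.*
2. *If they exist, move to the child whose masses are obtained by doubling $\pi$ on $\Gamma_j(I)$, and return to Step 1. Otherwise stop here and update the counts.*

When $Y_t$ stops, call $I\subseteq Y_t$ *light at $t$* if it has an ordering $b_1,b_2,\dots$ with $b_i\notin\Gamma(\{b_1,\dots,b_{i-1}\})$ for every $i$. Here and below, $\Gamma$ is evaluated before the counts are updated.

**Lemma 8** *Every region has a name of length $O(\kappa\Lambda^2)$ and satisfies $\pi(\mathcal B)=O(J\Lambda)$. If $N$ sets stop in a region, then:*

(a) *each such set $Y_t$ has $|Y_t\cap\Gamma(I)|\le3\nu_I$ for all $I\subseteq Y_t$ with $|I|<\ell_0$;*

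(b) *each $I$ with $|I|\le\ell_0$ is light at no more than $N\prod_{b\in I}(\gamma\pi_b)+2^{O(B_*)}$ times.*

**Proof:** Follow a set $Y$ down the tree, and put $\Psi=\sum_{b\in Y}\log\pi_b-\pi(\mathcal B)$. At the root, $\Psi\ge-J\Lambda-1$. Each move increases $\Psi$ by at least $\nu_I$. Since $\log x\le1+x/2$, we always have $\Psi\le J-\pi(\mathcal B)/2$. Hence $\pi(\mathcal B)=O(J\Lambda)$, and the sum of $|I|+1$ over the moves is $O(\kappa\Lambda)$.

The set $\Gamma_j(I)$ changes only when a rounded count changes, so it has $O(2^\Lambda w)$ versions. A move can therefore be named with $O((|I|+1)\Lambda)$ bits. This gives the bound on names.

For (a), fix $I$, and let $Q_j$ be the largest value that $\pi(\Gamma_j(I))$ ever takes. Suppose $b\in\Gamma_{j+1}(I)$ at some moment, and put $x_b=8^j\pi_b(c(I)+2^\Lambda)\ge1$. Then $c(I\cup\{b\})>4x_b$. At most $2x_b+1\le3x_b$ of these occurrences happened while $b\notin\Gamma_j(I)$. So at least $x_b$ happened while $b\in\Gamma_j(I)$.

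Each stopped set containing $I$ met $\Gamma_j(I)$ in at most $\min(J,\nu_I+Q_j)$ names. Summing over $b$ therefore gives
$$Q_{j+1}\le8^{-j}\min(J,\nu_I+Q_j).$$
By induction, $Q_j\le\nu_I+J8^{-j(j-1)/2}$ for $1\le j\le j_*$. Thus $Q_{j_*}\le2\nu_I$, and (a) follows from the stopping rule.

For (b), consider the last time at which $I$ is light. Along its ordering, each step from $I'$ to $I'\cup\{b\}$ satisfies $c(I'\cup\{b\})\le\gamma\pi_b(c(I')+2^\Lambda)$. Iterating from $c(\emptyset)\le N$ bounds $c(I)$ as claimed, and $I$ was light at most $c(I)+1$ times. ■

**Lemma 9** *Work on the stream of one region. Let $\mathcal S\subseteq\mathcal B$ have $\pi(\mathcal S)\le\alpha$, where $\alpha$ is an integer with $2\le\alpha\le\Lambda^2\kappa^2$. For $b\in\mathcal S$, let $e_b$ be a $B_1$-simple function that vanishes when $b\notin Y_t$, where $B_1\ge\Lambda$. If*
$$\big(\sqrt\alpha+\alpha^{1/4}\sqrt{J/\kappa}\big)B_1\le\Lambda^2\kappa,\tag{5}$$
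*then $\prod_{b\in\mathcal S}(1-e_b)$ is tame.*

**Proof:** Set $e_b=0$ for $b\notin\mathcal S$. Put $Z=\sum_be_b$ and $E(V)=\prod_{b\in V}(1-e_b)$.

*Subsampling.* Take $P$ from Fact 1 with $G=\alpha$ and $\eta=\delta$. Its degree is $d_0=\tilde O(\sqrt\alpha)$. The function $g=P((1-1/\alpha)^Z)$ takes values in $[-1,1]$ and is everywhere within $\delta$ of $\mathbf 1[Z=0]$. We show that $g$ is a piece of order $d$, where $d$ is the least power of $L$ that is at least $L\sqrt\alpha$.

Fix $a\in[d,Ld]$, and note that $\gamma d_0=o(a)$. The function $g$ is a combination, of weight at most $2^a$, of functions $(1-s)^Z$ with $s=1-(1-1/\alpha)^i\le d_0/\alpha$. It suffices to approximate each of these with total error $2^{-2a}N+2^{O(B_*)}$ and with values bounded by $2^{O(a\log w)}$.

Let $\ell$ be a large constant multiple of $a$. Then $\ell=O(L^3\sqrt\alpha)$ and $\ell\le\ell_0$. Take a $2\ell$-wise independent set $R$ of rate $s$ from Fact 3. At every time, the expectation of $E(R\cap Y_t)$ is within $2^{-\Omega(\ell)}$ of $(1-s)^Z$.

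*Expanding.* Order $\mathcal B$. For disjoint $I$ and $V$, splitting according to the first $b\in V\setminus\Gamma(I)$ with $e_b=1$ gives
$$E(V)=E(V\cap\Gamma(I))-\sum_{b\in V\setminus\Gamma(I)}e_bE(V_b),\qquad V_b=\{b'\in V:b'\in\Gamma(I)\text{ or }b'<b\}.$$
Start with $V=R\cap Y_t$ and $I=\emptyset$. Expand each $E(V_b)$ again, using $I\cup\{b\}$, and stop at depth $\ell$.

The resulting terms are indexed by sequences of names. A sequence with underlying set $I$ contributes $\pm E(V\cap\Gamma(I))\prod_{b\in I}e_b$ if $|I|<\ell$, and $\pm E(V)\prod_{b\in I}e_b$ if $|I|=\ell$. Here $V$ is the set reached along the sequence.

Every such $I$ is light and contained in $R$, and its term vanishes unless $I\subseteq\mathcal S$. Moreover, $I$ determines the sequence: $b_{i+1}$ must be the largest remaining element of $I$ outside $\Gamma(\{b_1,\dots,b_i\})$.

*Truncating.* Discard the terms of depth $\ell$. Also discard those with $|R\cap Y_t\cap\Gamma(I)|>\sigma$, where $\sigma=\ell\lceil1+18sJ/\kappa\rceil$. For $|I|<\ell$, Lemma 8(a) gives $|Y_t\cap\Gamma(I)|\le3J\ell/\kappa$. Conditioned on $I\subseteq R$, the elements outside $I$ are still $\ell$-wise independent. So the second kind of discard has conditional probability at most
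$$\frac{(3sJ\ell/\kappa)^\ell/\ell!}{\binom\sigma\ell}\le2^{-\ell}.$$
By Lemma 8(b), the expected number of nonzero discarded terms, over all times, is at most
$$N\Big(\frac{(\gamma s\alpha)^\ell}{\ell!}+2^{-\ell}\exp(\gamma s\alpha)\Big)+2^{O(B_*)}.$$
Since $\gamma s\alpha\le\gamma d_0\le a$, this is $2^{-\Omega(\ell)}N+2^{O(B_*)}$.

*Approximating the remaining terms.* Fix $R$ and a sequence. This costs $O(\ell\Lambda)$ bits, which we pay once by attaching them to the stream. Without knowing $\mathcal S$, a predictor can then decide whether the sequence occurs and is kept at time $t$, and it can list $V\cap\Gamma(I)$.

Split this list into $\ell$ groups of at most $\sigma/\ell$ names. By Lemma 3(b,d), the product of $1-e_b$ over each group is $\tilde O(\sqrt{\sigma/\ell}\,B_1)$-simple. Up to sign, the term is a product of at most $2\ell$ simple functions. Lemma 3(c) approximates it within $(2J+2)^{-\ell}$ by a member of $\mathcal L(\tilde O(\ell\sqrt{\sigma/\ell}\,B_1))$.

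We have $\sigma/\ell=\tilde O(1+J/(\kappa\sqrt\alpha))$. By (5), the parameter above is therefore $\tilde O(L^3\Lambda^2\kappa)\le B_*$.

Multiply each approximation by the indicator that its term is present. Add over sequences and average over $R$. For each $R$, at most $(J+1)^\ell$ terms are present at any time. The result lies in $\mathcal L(O(B_*))$, is bounded by $2^{O(\ell\log w)}$, and incurs a further error of at most $2^{-\ell}$ at each time. ■

### 3.4 Balancing the cases

**Theorem 10** *The value of every instance is tame.*

**Proof:** We use the same induction on $nD$ as in Lemma 6. If $D\le\kappa^2$, apply Lemma 3(d) to the $D$ literals. Otherwise write $D=n\kappa^{-u}$ with $0\le u<8/3$, and set
$$\rho=\min\Big(2,\ \frac12+\frac2{3u}\Big),\qquad q=1+\rho,\qquad p=1+1/\rho,$$
where $\rho=2$ if $u=0$. Then $\rho\ge3/4$, $q\ge7/4$ and $p\le7/3$. These parameters are determined by $n$ and $D$, so they take $O(\log w)$ bits to specify.

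Apply Lemma 5 and consider (4). In any atom's factor we may replace $S^0$ by $S$ without changing the whole product. By Lemma 4(a), it suffices to treat the classes separately.

**Case A: parts of $S$.** Fix a class with size bound $m$, and put $J=(n/m)^{1/p}$. By Lemma 5(ii), the class has at most $J$ parts.

If $J\le\kappa$, name all their containers. On each interval this gives one instance with universe of size at most $n/L$, which is tame by induction.

If $J>\kappa$ and the class has any parts, then $(n/m)^{1/q}=\tilde O(\kappa^u)$. Since $u(2\rho-1)\le4/3$,
$$J^3m=n(n/m)^{(2\rho-1)/q}=\tilde O(\kappa^{14/3+4/3})=\tilde O(\kappa^6),$$
and Corollary 7 applies.

**Case B: atoms in classes $0,1,2$.** There are at most $\tilde O(L^{3/q})\le L^2$ of these at each time. Name their containers and the interval. If some container has $|S^0\cap C|>D/K$, replace the product by $0$, as Lemma 5(iii) allows. Otherwise $S^0$ has at most $D/L$ elements in their union, and induction applies.

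For each remaining class of atoms, use $S$ in place of $S^0$ and put $J=(n/m)^{1/q}$. The class has at most $LJ$ atoms at each time. Their containers have total size $\tilde O(n(m/n)^{1/p})\le\tilde O(nL^{-9/7})\le n/L$.

**Case C: $J\le\kappa$ or $J^3m\le\kappa^6$.** If $J\le\kappa$, name all the containers and use induction. Otherwise use Corollary 7.

**Case D: $J>\kappa$ and $J^3m>\kappa^6$.** Write $J=\kappa^\tau$. Then $\tau>1$ and $(2-\rho)\tau>4/3$. In particular $\rho<2$, so $u=\frac4{3(2\rho-1)}$. Define $r$ and $z$ by $\kappa^r=DJm/n$ and $\kappa^z=\sqrt m$. That is,
$$r=\tfrac{14}3-u-\rho\tau,\qquad z=\tfrac73-\tfrac12(1+\rho)\tau\ge0.$$
We claim that
$$r\le2,\qquad z+\tau\le3,\qquad r+z+2\tau\le6.\tag{6}$$
The first inequality follows from
$$u+\rho\tau\ge\frac43\Big(\frac1{2\rho-1}+\frac\rho{2-\rho}\Big)=\frac83+\frac{8(\rho-1)^2}{(2\rho-1)(2-\rho)}\ge\frac83.$$
The other two say that $(1-\rho)\tau\le4/3$ and $1+\frac32(1-\rho)\tau\le u$. We check them on each side of $\rho=1$.

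- Suppose $\rho=1-x$ with $0\le x\le1/4$. Since $z\ge0$, we have $\tau\le8/3$. So $(1-\rho)\tau\le2/3$, and $1+\frac32(1-\rho)\tau\le1+4x\le\frac43(1+2x)\le u$.
- Suppose $\rho=1+x$ with $x>0$. Then $\tau\ge4/3$. So $(1-\rho)\tau<0$, and $1+\frac32(1-\rho)\tau\le1-2x\le\frac1{1+2x}\le u$.

Let $Y_t$ be the set of container names of the class's atoms at time $t$. Run **Find-region** with $LJ$ as the bound on $|Y_t|$. By Lemmas 8 and 4(a), it suffices to work in one region. Write $C_b$ for the container named $b$, and let
$$H=\Big\{j\in U:\sum_{b:\ \pi_b>2^{-\Lambda},\ j\in C_b}\pi_b>Lm\,\pi(\mathcal B)/n\Big\}.$$
Every name with $\pi_b>2^{-\Lambda}$ occurred in some $Y_t$ before the region was created. So $H$ can be computed at that time, and $|H|\le n/L$. Disjointness of the atoms from $S\cap H$ is therefore tame by induction.

It remains to treat $S\setminus H$. For each of the $O(1)$ values $y=1,L,L^2,\dots$ up to $n$, let $\mathcal S_y$ consist of the names in this class with $y\le|(S\cap C_b)\setminus H|<Ly$. Names of mass $2^{-\Lambda}$ have total mass at most $1$. Hence
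$$\pi(\mathcal S_y)\le1+\frac{DLm\,\pi(\mathcal B)}{ny}\le\alpha:=2+\lceil L^3\Lambda\kappa^r/y\rceil.$$
By (6), $\alpha\le\Lambda^2\kappa^2$.

For $b\in\mathcal S_y$, let $e_b$ indicate that an atom with container $C_b$ is present and meets $S\setminus H$. Use the better of Lemma 3(d) and Lemma 6. After a small total number of changes, all the $e_b$ are $B_1$-simple with $B_1=\tilde O(L\Lambda\min(\sqrt y,m^{1/4}))$.

Write $y=\kappa^\beta$ and $x_+=\max(x,0)$. Up to a factor $\tilde O(L^3\Lambda^{3/2})=o(\Lambda^2)$, the two summands in (5) are bounded by $\kappa$ raised to the powers
$$\frac{(r-\beta)_++\min(\beta,z)}2\le\frac{\max(r,z)}2$$
and
$$\frac{(r-\beta)_+}4+\frac{\tau-1}2+\frac{\min(\beta,z)}2\le\frac{\tau-1}2+\max\Big(\frac{r+z}4,\frac z2\Big).$$
By (6) and $\tau>1$, both are at most $1$. So Lemma 9 applies to every $\mathcal S_y$, which finishes the last case. ■

**Proof of Theorem 2:** Apply Theorem 10 and Lemma 4(b) with $U=[w]$. Take as the list all programs of length less than $B$, with a polynomial clock and with outputs clipped to $[-1,1]$. Since $B_*=o(B)$, the claimed bounds hold for large $w$. ■

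## 4 k-Term DNF

We return to the target $F$, and $n$ again denotes its number of variables. We may assume that $k$ exceeds a constant depending on $\varepsilon$. Put $\mu=\lceil2kH_k\rceil$, where $H_k$ is the $k$th harmonic number. Put $\lambda=\lceil c\log k\rceil$ for a large constant $c$.

### 4.1 Producing a stem

A *stem* for a term $T$ is a conjunction $\sigma\subseteq T$ with $|T\setminus\sigma|\le\mu$.

**Procedure Find-stems($y$):** *Here $y$ is positive. Start with $z=y$.*

1. *Call an unflipped coordinate $j$ free if $\mathit{flip}(z,j)$ is positive. Record the conjunction of the literals of $y$ at the unflipped coordinates that are not free.*
2. *If a free coordinate exists, flip a uniformly random one in $z$ and return to Step 1.*
3. *Output the first $2k+1$ distinct conjunctions recorded.*

**Lemma 11** *With probability at least $1/2$, the output includes a stem for a term of $F$ satisfied by $y$.*

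**Proof:** For each term falsified by $y$, choose as its *guard* one coordinate where $y$ violates it. Call a term *live* if both $y$ and $z$ satisfy it. Until a guard is flipped, $z$ satisfies only live terms, and at least one exists.

The recorded conjunction is contained in every live term and omits exactly that term's free variables. So we succeed as soon as some live term has at most $\mu$ free variables.

We claim that, from a state with $A$ live terms, the probability of flipping a guard before succeeding is at most $(k/\mu)H_A$. Use induction on the number of unflipped coordinates. Suppose we have not yet succeeded and there are $v$ free coordinates. The next flip hits a guard with probability at most $k/v$, and it kills each live term with probability at least $\mu/v$. If $A'$ terms survive, then $H_{A'}\le H_A-(A-A')/A$. The failure probability is thus at most
$$\frac kv+\frac k\mu\Big(H_A-\frac\mu v\Big)=\frac k\mu H_A\le\frac12.$$

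Finally, before a guard is flipped, the recorded conjunction is determined by two sets: the live terms, and the terms that $z$ violates only at their guards. Each term changes its status at most twice. So at most $2k+1$ distinct conjunctions are recorded in this period. ■

### 4.2 Producing a small window

The literals missing from a stem may be impossible to locate with membership queries. We instead find a small set of variables that contains nearly all of some term, and that accounts for the negative examples seen so far.

Let $\sigma$ be satisfied by a positive example $y$. Let $\mathcal N$ be a set of negative examples satisfying $\sigma$. We work with $F|_\sigma$, ignoring the coordinates fixed by $\sigma$. Write $(x_W,z)$ for the example equal to $x$ on $W$ and to $z$ elsewhere. Let $w$ be a sufficiently large constant multiple of $\mu\lambda$, so that $w=O(k\log^2k)$.

**Procedure Find-window($\sigma,y,\mathcal N$):** *Start with $P=\emptyset$. Abort if $|W|$ ever exceeds $w$.*

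1. *Starting from $y$, flip each coordinate outside $P$ independently with probability $1/(2\mu)$. Make up to $\lambda$ attempts to obtain a positive example, and abort if all fail. Then keep flipping unflipped coordinates outside $P$ as long as some such flip leaves the example positive. Call the result $a$, and let $W$ be its set of unflipped coordinates.*
2. *Draw a uniformly random $z$. Suppose $(x_W,z)$ is positive for some $x\in\mathcal N$. Move a copy of $x$ toward $(x_W,z)$ by single flips, as long as some such flip leaves it negative. Add to $W$ the set $\Delta$ of coordinates where the two still differ, and repeat this step.*
3. *If $(y_W,z)$ is positive, output $W$. Otherwise follow a shortest path from $(y_W,z)$ to $a$. Add to $P$ the coordinate of the first flip that gives a positive example, and return to Step 1.*

**Lemma 12** *The procedure runs in time $\mathrm{poly}(n,k,|\mathcal N|)$. Suppose $\sigma$ is a stem for a term satisfied by $y$. Then, with probability at least $1/2$, it outputs a set $W$ for which some term $T'$ of $F|_\sigma$ has both of these properties:*

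- *Fewer than $\lambda$ literals of $T'$ lie outside $W$.*
- *The conjunction of the literals of $T'$ inside $W$ accepts $y$ and rejects every member of $\mathcal N$.*

**Proof:** Every point on the path in Step 3 agrees with $y$ on $P$, and every flip moves away from $y$. So the term that becomes satisfied is consistent with $y$ on $P$, but contradicts $y$ at the flipped coordinate. Once that coordinate joins $P$, the term cannot play this role again. Hence Step 1 is entered at most $k+1$ times. Each repetition of Step 2 enlarges $W$, and the time bound follows.

By hypothesis, $y$ satisfies a term of $F|_\sigma$ with at most $\mu$ literals. So each attempt in Step 1 is positive with probability at least $1/2$. By Hoeffding's inequality and a union bound, the following all hold except with probability
$$(k+1)\big(2^{-\lambda}+\lambda ke^{-\lambda}+(w+1)ke^{-\lambda/8}\big)\le1/2.$$

- Step 1 always obtains a positive example.
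- In every attempt, each term having more than $2\mu\lambda$ literals that lie outside $P$ and agree with $y$ has one of them flipped.
- For every draw of $z$, each term with $r\ge\lambda$ literals outside $W$ has at least $r/4$ of them falsified by $z$.

Assume these events. At the end of Step 1, flipping any coordinate of $W\setminus P$ makes $a$ negative. So all these coordinates belong to any term satisfied by $a$, and $|W|\le k+2\mu\lambda$.

In Step 2, let $x'$ be the negative example at which the walk stops. For each $j\in\Delta$, some term $T_j$ is violated by $x'$ only at $j$. These terms are distinct, so $|\Delta|\le k$. Charge $j$ to $T_j$.

Suppose $T_j$ had $r$ literals outside $W$. Those outside $W\cup\Delta$ all agree with $z$. So if $r\ge\lambda$, then $r\le4k$, and adding $\Delta$ reduces $r$ by at least a quarter. In every case it reduces $r$ by at least one. Each term is therefore charged $O(\lambda)$ times between visits to Step 1, and $|W|$ never exceeds $w$.

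At the end, let $T'$ be a term satisfied by $(y_W,z)$. All its literals outside $W$ agree with $z$, so there are fewer than $\lambda$ of them. If some $x\in\mathcal N$ satisfied its literals inside $W$, then $(x_W,z)$ would be positive, and Step 2 would not have ended. ■

### 4.3 The learning algorithm

A *frame* is a triple $(\sigma,y,W)$ with $|W|\le w$. It *represents* every conjunction consisting of $\sigma$ and some of the literals of $y$ on $W$. It encodes an example $x$ satisfying $\sigma$ as the set $\{j\in W:x_j\ne y_j\}$. On such examples, a represented conjunction is the predicate of Theorem 2. Take $B$ from that theorem, and put
$$N=2^{5B},\qquad s=k^2(w+\lambda+1)^\lambda=2^{O(\log^2k)}.$$

**Algorithm Learn-k-term-DNF:** *Start with no stems, frames or examples. Repeat the following epoch until an equivalence query succeeds. After $16s$ epochs, discard everything and start again.*

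1. *Form an expert for each frame and each program $\varphi_i$. It outputs $0$ on an example that violates $\sigma$. On any other example, it runs $\varphi_i$ on the encodings of this epoch's earlier counterexamples that satisfy $\sigma$, followed by the encoding of the example. Add the constant expert $1$ and the negations of all experts.*
2. *Make $N$ equivalence queries. Each hypothesis predicts positive when the weighted average of the experts is positive. Update the weights by the Hedge rule* [8], *taking an expert's gain to be its output times the $\pm1$ label of the counterexample.*
3. *For each positive counterexample $y$ of the epoch, run* **Find-stems**$(y)$ *and store its output. Then, for each stored $\sigma$ satisfied by $y$, run* **Find-window** *with all negative counterexamples so far that satisfy $\sigma$. Store the resulting frames.*

**Proof of Theorem 1:** There are always $2^{O(B)}$ frames and experts. So an epoch takes time $\mathrm{poly}(n)2^{O(B)}$, and each hypothesis can be evaluated without queries.

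We first show that the $N$ counterexamples of a completed epoch cannot be consistent with a disjunction of at most $s$ conjunctions represented at its start. Let $\chi_t=\pm1$ be their labels. The weighted average has nonpositive gain on every counterexample. By the regret bound for Hedge [8], every expert $\varphi$ therefore has $|\sum_t\chi_t\varphi(t)|=O(\sqrt{NB})$.

The constant expert shows that at least $N/3$ labels are positive. If a consistent disjunction existed, one of its conjunctions $h$ would accept at least $N/(3s)$ positive counterexamples and no negative ones. Applying Theorem 2 to the stream of its frame would give
$$\frac N{3s}\le\sum_t\chi_th(t)\le2^B\cdot O(\sqrt{NB})+2^{-(\log w)^3/2}N+2^B.$$
This is false for large $k$.

Next we bound the number of epochs. For each term $T$ of $F$, let $\sigma_T$ be the first stem for $T$ to be stored, once there is one. A *near-term* is a conjunction $\sigma_T\wedge T''$, where $T''$ is obtained by deleting fewer than $\lambda$ literals from a term of $F|_{\sigma_T}$ that has at most $w+\lambda$ literals. At most $s$ near-terms arise between restarts. Call a near-term *found* if a frame represents it, and *refuted* if it accepts a negative counterexample.

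Consider the disjunction of the near-terms that are found and unrefuted at the start of a completed epoch. By the argument above, it misclassifies some counterexample of that epoch. If that example is negative, a found near-term becomes refuted.

If instead it is a positive example $y$, apply Lemmas 11 and 12. With probability at least $1/4$, Step 3 produces a frame representing an unrefuted near-term that accepts $y$. This near-term cannot have been found before the epoch, since the disjunction rejected $y$.

Each near-term is found at most once and refuted at most once. So the expected number of completed epochs in a run is at most $8s$. By Markov's inequality, each run of $16s$ epochs ends in a successful equivalence query with probability at least $1/2$.

The expected time is therefore $\mathrm{poly}(n)2^{O(B)}$, and the expected number of equivalence queries is $2^{O(B)}$. Since $w=O(k\log^2k)$, using $\varepsilon/2$ in Theorem 2 gives the stated bounds. ■

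**Corollary 13** *For every fixed $\varepsilon>0$, DNF formulas with at most $n^{O(\log n)}$ terms can be learned deterministically from equivalence queries alone in time $2^{O(n^{3/14+\varepsilon})}$.*

**Proof:** Take $w=2n$, and encode each example by the set of literals it falsifies. Run one epoch using the programs of Theorem 2 on this encoding. The first part of the preceding proof, with $s$ equal to the number of terms, shows that an equivalence query succeeds before the epoch ends. ■
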